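\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ent}{\mathsf{h}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polylog}{polylog}

\title{The Critical Correlation for Learning Overcomplete\\ Dictionaries with Dependent Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anandkumar, Ge and Janzamin showed that tensor power updates learn a random $d\times k$ dictionary even when the supports of the coefficients are dependent, provided that $k=\Theta(d)$ and the pairwise correlation $\rho$ is $\tO(1/d)$. We determine how far the condition on $\rho$ can be relaxed. For Bernoulli--Gaussian coefficients of sparsity $s$, and $d\le k\le d^2/\log^4d$, the critical correlation is $\min\{1,\max\{\sqrt{d/k},\,d/s\}\}$ up to polylogarithmic factors. Above this level, we construct a support distribution under which no estimator achieves nonvanishing average overlap with the dictionary. This holds with infinitely many samples, each labeled with its support, and a rough initialization cannot be substantially refined. Below this level, the fourth order cumulant determines every column to vanishing error, and a corrected power method finds the columns in polynomial time from a rough initialization. The lower bound rests on a bound for the information carried by noiseless algebraic measurements, and the upper bound on a new tensor concentration inequality.
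\end{abstract}

\section{Introduction}

In sparse coding, an observation $x=Ah\in\R^d$ combines about $s$ of the $k$ columns of an unknown dictionary $A$. The model is overcomplete when $k>d$. If the entries of $h$ are independent and non-Gaussian, then the distribution of $x$ determines the columns of $A$ up to order and scale, however large $k$ and $s$ are \citep{EK}. Latent features, however, often occur together, so one wants to know how much dependence a learner can tolerate.

\citet{AGJ} analyze tensor methods for several overcomplete models. For independent coefficients, they learn a random dictionary with $k=o(d^2)$ columns from a rough initialization, at any sparsity. Their Theorem~9 allows dependent coefficients, at a high price: it needs $k=\Theta(d)$ and $\E[h_i^2h_j^2]\le\tO(s/(kd))$. In their Bernoulli--Gaussian example, where the supports have pairwise correlation $\rho$, this reads $\rho+s/k\le\tO(1/d)$.

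We show that much of this price can be avoided, and that the rest is unavoidable for every method. In particular, correlations that tend to zero at a polynomial rate can hide the entire dictionary.

\subsection{Summary of results}

Let the columns $a_i$ of $A$ be independent and uniform on the unit sphere. Each coefficient is active with probability $p=s/k\le1/2$, active coefficients are standard Gaussian, and the activity indicators have pairwise correlations at most $\rho$ in absolute value. Section~\ref{sec:model} gives the precise class. Both of our results depend on the ratio
\begin{equation}\label{eq:Delta}
\Delta:=\frac{\min\{\rho^2k,\ \rho s\}}{d},
\qquad\text{which equals $1$ at}\qquad
\rho_*:=\max\Big\{\sqrt{\frac dk},\ \frac ds\Big\}.
\end{equation}

When $\Delta$ is large, we construct a distribution on supports of size exactly $s$ for which every estimator satisfies
\[
\frac1k\sum_{i}\E\max_j\ip{\hat a_j,a_i}^2\le\tO\Big(\frac1\Delta+\frac1d\Big)
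\qquad\text{(Theorem~\ref{thm:lower}).}
\]
The estimator may know the support distribution and the exact joint law of $x$ and its support.

When $\Delta\le1/\polylog d$, $\rho$ is bounded away from $1$, and $k\le d^2/\log^4d$, polynomially many unlabeled samples give
\[
\max_i\dist(\hat a_i,a_i)^2\le\tO\Big(\Delta+\frac1d\Big)
\qquad\text{(Theorem~\ref{thm:upper}),}
\]
for each support distribution in the class. That distribution is unknown to the algorithm, and its correlation matrix may be singular.

There are thus three regimes, up to polylogarithmic factors.
\begin{center}
\begin{tabular}{l|ccc}
sparsity & $s\le d$ & $d\le s\le\sqrt{kd}$ & $\sqrt{kd}\le s\le k/2$\\\hline
critical correlation & $1$ & $d/s$ & $\sqrt{d/k}$
\end{tabular}
\end{center}
A common assumption in dictionary learning is that each pair of columns is active with probability $O(p^2)$. Under this assumption, our results place the largest learnable sparsity at $\sqrt{kd}$ (Remark~\ref{rem:pairs}).

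The results have some limitations. The threshold is a worst case over support distributions fixed before $A$ is drawn, and the lower bound uses the Gaussian amplitudes. The threshold is also statistical: without an initialization, our algorithm takes time $e^{O(d)}$. Finally, we have not optimized the sample size or the residual error $\tO(d^{-1/2})$, which is larger than the error of \citet{AGJ} in the range they cover.

\paragraph{Overview of techniques:}
In the hard instance, the support is a random block from one of a few fixed partitions of the columns. The data then depend on $A$ only through $r$ covariance matrices, one for each block. Above the threshold we can take $rd^2\ll kd$. Counting parameters shows that $A$ is not exactly identifiable, but it does not exclude a very accurate estimate. The usual information bounds do not apply either, since the measurements have no noise. We show that, after a few coordinates are set aside, each measurement carries only $O(\log k)$ nats. The reason is arithmetic. The relevant Jacobian is, up to harmless factors, a nonzero polynomial with integer coefficients, and such a polynomial cannot be too small at a typical Gaussian point.

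For the upper bound, the correlations contribute a tensor that can be much larger in spectral norm than the components. We show that its large part can be read from the extreme eigenvalues of a matrix unfolding of the cumulant, and then subtracted. Power updates converge on what remains.

\subsection{Related work}

\paragraph{Learning with dependent coefficients:}
\citet{AGM} and \citet{AGMM} allow bounded dependence, at sparsity up to about $\sqrt d$. \citet{AV} prove identifiability from polynomially many samples for nearly arbitrary supports under a restricted isometry condition, and \citet{HS} prove uniqueness under a spark condition. Both conditions force $s\le d$. \citet{BKS} and \citet{MSS} use sum-of-squares methods. For $k=O(d)$, the latter tolerate a small constant $\rho+p$ in polynomial time, without randomness of $A$ or an initialization. Their guarantees deteriorate as $k/d$ grows. At fourth order, bounding the cross moments by $\|A\|^4$, as \citet{AGJ} do, requires $\rho+p\ll(d/k)^2$. \citet{MZ} study identifiability with dependent sources for square $A$.

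\paragraph{Lower bounds:}
The minimax bounds of \citet{JEG} for dictionary learning vanish as the sample size grows. \citet{ABGRV} and \citet{Xiao} bound the sample complexity of overcomplete models in low dimension, with independent sources. Closest to our construction is the identification of an overcomplete mixture from several covariance matrices \citep{DC}. The parameter count is a standard obstruction to exact uniqueness in that problem. We know of no earlier result that excludes approximate recovery under vanishing correlations, or that locates the critical correlation.

\paragraph{Concentration and entropy bounds:}
Our lower bound on an integer polynomial is the Gaussian version of a classical property of the Mahler measure \citep{Mahler}. The split of inner products into small and large terms follows \citet{AGJ}, who trace it to Rudelson and Vershynin. Spectral truncation of unfoldings appears in \citet{SS}. Here we use one unfolding to estimate and cancel the contributions of all three.

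\subsection{Notations and tensor preliminaries}

The letters $c,C$ denote positive absolute constants, and $\tO$ hides a fixed power of $\log k$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$, uniformly in the other parameters. For unit vectors, $\dist(u,v)=(1-\ip{u,v}^2)^{1/2}$. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $I(\cdot\,;\cdot)$ for mutual information, and $\ent$ for differential entropy.

We identify a quartic form $P$ on $\R^d$ with its symmetric tensor. Its \emph{harmonic part} $P^\circ$ is the unique harmonic quartic form such that $\|u\|^2$ divides $P-P^\circ$. The map $P\mapsto P^\circ$ is an orthogonal projection for the Frobenius norm. Let $\mathbb S_0$ be the space of traceless symmetric $d\times d$ matrices. The \emph{unfolding} $\mat(P)$ is the self-adjoint operator on $\mathbb S_0$ with quadratic form $X\mapsto\sum P_{ijlm}X_{ij}X_{lm}$. If $P(u)=(u^\top Bu)(u^\top B'u)$ with $B,B'$ symmetric, then
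\begin{equation}\label{eq:unfold}
3\ip{X,\mat(P)X}=\ip{B,X}\ip{B',X}+2\tr(BXB'X).
\end{equation}

\section{Sparse Coding Model with Dependent Sparsity}\label{sec:model}

Throughout, $2\le d\le k$, $1\le s\le k/2$, $p=s/k$ and $0\le\rho\le1$. The columns of $A$ are $a_i=g_i/\|g_i\|$, where $g=(g_1,\dots,g_k)$ is a standard Gaussian vector in $\R^{kd}$. Given $A$, a sample is
\[
x=Ah,\qquad h_i=z_i\nu_i.
\]
Here $\nu\sim\mathcal N(0,I_k)$, and the support $z\in\{0,1\}^k$ is drawn independently from a fixed law $\mu$ with $\E z_i=p$ for all $i$. Write $|z|=\sum_iz_i$, and let $W$ be the correlation matrix of $z$. Then
\[
\E[h_i^2h_j^2]=W_{ij}\,p+(1-W_{ij})\,p^2\qquad(i\ne j),
\]
which is the parametrization in \citet{AGJ}. Their normalization $\E h_i^4=\E h_i^2$ holds after dividing $h$ by $\sqrt3$.

The class $\Pc(k,s,\rho)$ consists of the laws $\mu$ that also satisfy
\[
|W_{ij}|\le\rho\quad(i\ne j),\qquad \E\big[\,|z|\ \big|\ z_i=1\big]\le2s\quad(i\in[k]).
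\]
The second condition says that a sample remains sparse given that a particular column is active. It holds for independent supports and for supports of size $s$.

\begin{lemma}[Cumulant tensor]\label{lem:cumulant}
The fourth order cumulant $M_4(u)=\E\ip{u,x}^4-3(\E\ip{u,x}^2)^2$ equals $3p(1-p)K(u)$, where
\begin{equation}\label{eq:K}
K(u):=\sum_{i,j}W_{ij}\ip{a_i,u}^2\ip{a_j,u}^2.
\end{equation}
If $\mu\in\Pc(k,s,\rho)$, then $\max_i\sum_jW_{ij}^2\le1+6d\Delta$.
\end{lemma}

\begin{lemma}[Weak correlations from few supports]\label{lem:design}
Suppose that $s$ divides $k$ and $\Delta\ge1$. Then some $\mu\in\Pc(k,s,\rho)$ is concentrated on at most $Ck\log k/(d\Delta)$ supports, each of size $s$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:learning}.

\section{Information and Tensor Concentration Bounds}

\subsection{Information in exact covariance matrices}

Given that its support is $S$, a sample is a centered Gaussian vector with covariance $\Sigma_S=\sum_{i\in S}a_ia_i^\top$.

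\begin{theorem}[Information bound]\label{thm:info}
Fix $S_1,\dots,S_r\subseteq[k]$, and let $Y=(\Sigma_{S_1},\dots,\Sigma_{S_r})$. There is a deterministic set $J$ of $m\le rd^2$ coordinates of $g$ such that
\[
I(g_{J^c};Y)\le Cm\log k.
\]
\end{theorem}

The proof is in Appendix~\ref{app:info}. Some coordinates must be removed, since $I(g;Y)=\infty$ whenever some $S_t$ is nonempty. The form of $Y$ also matters, since a single measurable real function can encode all of $g$.

\paragraph{Proof ideas:}
We choose $J$ from a maximal nonzero minor of the Jacobian of $Y$, and treat $g_J$ as noise that masks $g_{J^c}$. The entropy of this noise depends on the size of the minor and on the number of preimages of a point. Integrality controls the first, and B\'ezout's theorem controls the second. No condition number has to be estimated.

\subsection{Concentration of the corrected cumulant}

Let $\widehat K$ be an estimate of $K$, and let $\Gamma$ be an upper bound on $\max_i\sum_jW_{ij}^2$. Let $(\lambda_t,V_t)$ be the eigenvalues and orthonormal eigenvectors of $F:=3\mat(\widehat K^\circ)$. With $\lambda:=\sqrt{\Gamma d}$, define the \emph{corrected cumulant}
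\begin{equation}\label{eq:f}
f(u):=\widehat K^\circ(u)-\sum_{t:\,|\lambda_t|>\lambda}\lambda_t\Big((u^\top V_tu)^2-\frac{2\|u\|^4}{d(d+2)}\Big).
\end{equation}
The last term makes the average of $f$ over the sphere zero. For a unit vector $u$, we record its large inner products with the columns in the vector $b(u)\in\R^k$ given by
\[
b_i(u):=\big(\ip{a_i,u}^2-\theta\big)_+,\qquad\theta:=\frac{\log^3k}{d}.
\]

\begin{theorem}[Tensor concentration bound]\label{thm:conc}
Let $d\le k\le d^2/\log^4d$. Let $W$ be a deterministic symmetric matrix with unit diagonal, entries in $[-1,1]$, and $\max_i\sum_jW_{ij}^2\le\Gamma\le d$. Put $\eta=\sqrt{\Gamma/d}$. Then w.h.p., for every $\widehat K$ with $\|\widehat K-K\|_F\le\eta\log k$,
\[
\sup_{\|u\|=1}\big|f(u)-b(u)^\top W\,b(u)\big|\le\tO(\eta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:conc}. The theorem says that $f(u)$ is determined, up to a small error, by the columns that are unusually well aligned with $u$.

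\paragraph{Proof ideas:}
Eigenvalues of $W$ below $\lambda$ are harmless, by the Hanson--Wright inequality on a net. The larger eigenvalues appear in $F$ through the first term of \eqref{eq:unfold}. The second term contributes twice as much to the quartic form, but it has small operator norm. This is why \eqref{eq:f} subtracts \emph{three times} the large part of the unfolding.

\begin{remark}[Size of the uncorrected term]
Take $W=(1-\rho)I+\rho yy^\top$ with $y\in\{\pm1\}^k$. Then $K$ contains the term $\rho(u^\top Xu)^2$, where $X=\sum_iy_ia_ia_i^\top$. By Lemma~\ref{lem:dict}(iii) below, $\|X\|^2\ge\|X\|_F^2/d\ge k/(2d)$ w.h.p. This term therefore exceeds a single component once $\rho\gg d/k$, which is far below $\sqrt{d/k}$.
\end{remark}

\section{Learning Algorithm}\label{sec:alg}

The algorithm receives $n$ samples, the numbers $p$ and $\Gamma$, and a number of iterations $N$. The constants $c_1,c_2$ are fixed in the proof.
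\begin{enumerate}
\item Compute the plug-in estimate $\widehat M_4$ of $M_4$, and set $\widehat K=\widehat M_4/(3p(1-p))$.
\item Compute the symmetric tensor $T$ of the form $f$ in \eqref{eq:f}.
\item Choose the starting vectors. In the \emph{semi-supervised} setting, one is given for each column. In the \emph{unsupervised} setting, use all points $u$ of a $c_2$-net of the sphere with $f(u)\ge1-c_1$.
\item From each starting vector, apply $N$ power updates $u\leftarrow T(I,u,u,u)/\|T(I,u,u,u)\|$.
\item Return a maximal subset of the final vectors with pairwise distances at least $1/2$.
\end{enumerate}
Step 4 is the update used by \citet{AGJ}. As in their treatment of sparse coding, ``semi-supervised'' means that a rough initialization is available.

\section{Learning Dictionaries with Dependent Sparsity}

\subsection{Impossibility above the critical correlation}

\paragraph{Conditions for Theorem~\ref{thm:lower}:}
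\begin{itemize}
\item The sparsity $s$ divides $k$, and $\Delta\ge1$. The law $\mu\in\Pc(k,s,\rho)$ is the one in Lemma~\ref{lem:design}.
\item The estimator knows $\mu$ and the exact joint law of $(z,x)$. It may be randomized, and it returns unit vectors $\hat a_1,\dots,\hat a_k$.
\item In the semi-supervised setting, it also receives $w=g+\sigma\omega$, where $\omega$ is an independent standard Gaussian vector and $d^{-1/2}\le\sigma\le1$. If $\log k=o(d)$, then w.h.p.\ every $w_i/\|w_i\|$ is within distance $2\sigma$ of $a_i$.
\end{itemize}

\begin{theorem}[Lower bound with unlimited labeled data]\label{thm:lower}
Under these conditions, let $\eps_0:=C\big(\frac{\log^2k}{\Delta}+\frac{\log k}{d}\big)$.
\begin{enumerate}
\item[(i)] In the semi-supervised setting, every estimator satisfies
\[
\Big(\E\min_{\pi,\varsigma}\frac1k\sum_i\|\varsigma_i\hat a_{\pi(i)}-a_i\|^2\Big)^{1/2}\ge\sigma\sqrt{\frac{(1-\eps_0)_+}{1+\sigma^2}}-\sqrt{\frac2d},
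\]
where the minimum is over permutations $\pi$ and signs $\varsigma$.
\item[(ii)] Without an initialization, every estimator satisfies
\[
\frac1k\sum_i\E\max_j\ip{\hat a_j,a_i}^2\le\eps_0.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:learning}. For a small constant $\sigma$ and $\eps_0=o(1)$, part (i) says that the final error is essentially the initial error. In part (ii), an overlap of order $(\log k)/d$ is already attained by $k$ random guesses.

\subsection{Recovery below the critical correlation}

Fix $\rho_0<1$. In this subsection, constants may depend on $\rho_0$.

\paragraph{Settings of the algorithm in Theorem~\ref{thm:upper}:}
\begin{itemize}
\item The number of samples is $n\ge d\,\E|z|^4/p^2$. This bound is at most $dk^6$, and it equals $ds^2k^2$ for supports of size $s$.
\item The number of iterations is a sufficiently large multiple of $\log d$.
\item In the semi-supervised setting, the $i$-th starting vector is within distance $c_0$ of $a_i$, for a small constant $c_0>0$. It is otherwise arbitrary.
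\end{itemize}

\paragraph{Conditions for Theorem~\ref{thm:upper}:}
\begin{itemize}
\item Rank condition: $d\le k\le d^2/\log^4d$.
\item Correlation condition: $|W_{ij}|\le\rho_0$ for $i\ne j$, and $\max_i\sum_jW_{ij}^2\le\Gamma\le d/\log^Cd$.
\end{itemize}

\begin{theorem}[Semi-supervised and unsupervised learning]\label{thm:upper}
Under these settings and conditions, w.h.p.\ the algorithm returns $k$ vectors that satisfy, after relabeling,
\[
\max_i\dist(\hat a_i,a_i)\le\tO\big(\sqrt{\Gamma/d}\big).
\]
It uses $k$ starting vectors in the semi-supervised setting and $e^{O(d)}$ in the unsupervised setting, with polynomial time for each. In particular, if $\mu\in\Pc(k,s,\rho)$ with $\rho\le\rho_0$ and $\Delta\le1/\polylog d$, then the choice $\Gamma=1+6d\Delta$ gives squared error $\tO(\Delta+1/d)$.
\end{theorem}

The proof is in Appendix~\ref{app:learning}.

\begin{remark}[Bounded pairwise dependence]\label{rem:pairs}
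Let $d\le k\le d^2/\log^4d$. If $\Pr[z_i=z_j=1]=O(p^2)$ for all $i\ne j$, then $|W_{ij}|=O(p)$ and we may take $\Gamma=1+O(s^2/k)$. Theorem~\ref{thm:upper} then applies for $s\le\sqrt{kd}/\polylog d$. Conversely, let $s\ge\sqrt{kd}\log^2k$, and apply Theorem~\ref{thm:lower} with $\rho=p/\sqrt{\log k}$. Then $\Delta\ge\log^3k$ and $\eps_0=o(1)$. The dictionary is hidden even though $\Pr[z_i=z_j=1]=(1+o(1))p^2$ for every pair.
\end{remark}

\begin{remark}[The value of labels]
With labeled supports, Theorem~\ref{thm:lower} is tight for every $k$ polynomial in $d$. Indeed, $\E[(z_i-p)xx^\top]/(p(1-p))=\sum_jW_{ij}a_ja_j^\top$. By the matrix Bernstein inequality, this is $a_ia_i^\top$ plus a multiple of the identity, up to an error $\tO(\sqrt{\Gamma/d}+\rho)$ in spectral norm. Its top eigenvector thus estimates $a_i$ when $\rho\le\min\{1,\rho_*\}/\polylog d$. Theorem~\ref{thm:upper} shows that, for $k\le d^2/\log^4d$, labels change the critical correlation by at most a polylogarithmic factor.
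\end{remark}

\appendix

\section{Recap of Tools and a Basic Lemma}

We use the following published inequalities.

\begin{description}
\item[Matrix Bernstein \citep{Tropp}.] Let $X_i$ be independent centered $D_1\times D_2$ matrices with $\|X_i\|\le R$. If $\|\sum\E X_iX_i^\top\|$ and $\|\sum\E X_i^\top X_i\|$ are at most $v$, then
$\Pr[\|\sum X_i\|>t]\le(D_1+D_2)\exp(-t^2/(2v+2Rt/3))$.

\item[Decoupling \citep{dlPM}.] Let $(a_i')$ be an independent copy of the independent sequence $(a_i)$, and let $\phi_{ij}$ take values in a Banach space. Then
$\Pr[\|\sum_{i\ne j}\phi_{ij}(a_i,a_j)\|>t]\le C\Pr[C\|\sum_{i\ne j}\phi_{ij}(a_i,a_j')\|>t]$.

\item[Hanson--Wright \citep{RV}.] If $\xi$ has independent centered entries bounded by $\theta$, then
$\Pr[|\xi^\top\Omega\xi-\E\xi^\top\Omega\xi|>t]\le2\exp\big(-c\min\{t^2/(\theta^4\|\Omega\|_F^2),\,t/(\theta^2\|\Omega\|)\}\big)$.

\item[Random matrices {\citep[Corollary 5.35 and Theorem 5.62]{Ver}}.] A standard Gaussian $d\times l$ matrix has norm at most $\sqrt d+\sqrt l+t$ with probability at least $1-2e^{-t^2/2}$. If $v_1,\dots,v_k$ are independent unit vectors in $\R^D$, with $D\ge k$ and $\E v_iv_i^\top=I/D$, then their Gram matrix $G$ satisfies
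$\E\|G-I\|\le C\big(\log k\cdot\E\max_i\sum_{j\ne i}\ip{v_i,v_j}^2\big)^{1/2}$.
\end{description}
We also use the spherical tail bound $\Pr[\ip{a_i,u}^2>t]\le2e^{-dt/2}$ for a fixed unit vector $u$.

Let $B_i=a_ia_i^\top-I/d$. Define $\Bc:\R^k\to\mathbb S_0$ by $\Bc e_i=B_i$, and put $G=\Bc^*\Bc$ and $\delta=1/\log k$.

\begin{lemma}[Random dictionaries]\label{lem:dict}
Let $d\le k\le d^2/\log^4d$. W.h.p., $\max_{i\ne j}\ip{a_i,a_j}^2\le C\log k/d$ and the following hold. In (i) and (ii), $i$ is any index, $v\perp a_i$ is any unit vector, $\phi$ is any angle, and $u_\pm=a_i\cos\phi\pm v\sin\phi$.
\begin{enumerate}
\item[(i)] $\sum_{j\ne i}b_j(u_\pm)\le(1+3\delta)\sin^2\phi$. Hence $\|b(u)\|_1\le1+3\delta$ for every unit vector $u$.
\item[(ii)] $\|b(u_+)-b(u_-)\|\le C\sqrt{\log k/d}$.
\item[(iii)] All eigenvalues of $G$ lie in $[1/2,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion follows from the spherical tail bound. Next, apply the Gaussian norm bound to every set $S$ of columns, with $t^2=6|S|\log k$, and use $\min_i\|g_i\|\ge\sqrt d-C\sqrt{\log k}$. W.h.p., $\|A_S\|\le1+C\sqrt{|S|\log k/d}$ for all $S$. For large $d$ this gives $\|A_S\|^2\le1+\delta+|S|\theta/4$, and therefore
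\begin{equation}\label{eq:heavy}
\sum_j\big(\ip{a_j,v}^2-\theta/4\big)_+\le1+\delta\qquad\text{for every unit vector }v.
\end{equation}
For $j\ne i$ we have $(1+1/\delta)\ip{a_i,a_j}^2\le\theta/2$, so
\begin{equation}\label{eq:split}
\ip{a_j,u_\pm}^2\le(1+\delta)\sin^2\phi\,\ip{a_j,v}^2+\theta/2.
\end{equation}
Thus $b_j(u_\pm)\le(1+\delta)\sin^2\phi\,(\ip{a_j,v}^2-\theta/4)_+$. Summing with \eqref{eq:heavy}, and using $b_i(u_\pm)\le\cos^2\phi$, proves (i).

For (ii), the $i$-th coordinates agree. Let $S$ contain the indices $j\ne i$ with $b_j(u_+)+b_j(u_-)>0$. By \eqref{eq:split}, each has $\ip{a_j,v}^2\ge\theta/3$. Hence \eqref{eq:heavy} gives $\sum_{j\in S}\ip{a_j,v}^2\le4(1+\delta)$. Now use $|b_j(u_+)-b_j(u_-)|\le2|\ip{a_j,a_i}\ip{a_j,v}|$.

For (iii), note that $\|B_i\|_F^2=1-1/d$ and $\E\ip{B_i,X}^2=2\|X\|_F^2/(d(d+2))$ for $X\in\mathbb S_0$. The Gram matrix bound therefore applies to the normalized $B_i$. Since $\ip{B_i,B_j}=\ip{a_i,a_j}^2-1/d$, it gives $\E\|G/(1-1/d)-I\|\le C(k\log^3k)^{1/2}/d=o(1)$. Markov's inequality finishes the proof.
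\end{proof}

\section{Proof of Learning Theorems}\label{app:learning}

\begin{proof}[Proof of Lemma~\ref{lem:cumulant}]
Given $z$, the variable $\ip{u,x}$ is a centered Gaussian with variance $\sum_iz_i\ip{a_i,u}^2$. Hence $M_4(u)=3\Var_z(\sum_iz_i\ip{a_i,u}^2)=3p(1-p)K(u)$.

For $\mu\in\Pc(k,s,\rho)$, we have $\sum_jW_{ij}=(\E[|z|\mid z_i=1]-s)/(1-p)\le2s$ and $W_{ij}\ge-p/(1-p)\ge-2p$. It follows that $\sum_j|W_{ij}|\le6s$. Thus $\sum_{j\ne i}W_{ij}^2\le\min\{\rho^2k,6\rho s\}\le6d\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Draw $L$ independent uniform partitions of $[k]$ into blocks of size $s$. Let $\mu$ pick a uniform block from a uniformly chosen one of these partitions. Then $|z|=s$ and $\E z_i=p$. If $i\ne j$ share a block in $L_{ij}$ partitions, then
\[
W_{ij}=\frac{L_{ij}/L-p}{1-p},\qquad L_{ij}\sim\mathrm{Bin}(L,p'),\qquad p'=\frac{s-1}{k-1}\in\Big[p-\frac1k,\,p\Big].
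\]
By Bernstein's inequality,
\[
\Pr\big[|L_{ij}/L-p'|>\rho/4\big]\le2\exp\big(-cL\min\{\rho^2/p,\rho\}\big)=2\exp(-cLd\Delta/s).
\]
For $L=\lceil Cs\log k/(d\Delta)\rceil$ this is less than $k^{-2}$, so some choice of partitions avoids all these events. Since $\Delta\ge1$ implies $\rho\ge d/s\ge4/k$, this choice has $|W_{ij}|\le2(\rho/4+1/k)\le\rho$. There are at most $Lk/s$ supports. The ceiling costs only a constant factor, because $d\Delta\le s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may condition on the randomness of the estimator. Apply Theorem~\ref{thm:info} to the $r$ supports of $\mu$. The joint law of $(z,x)$ is a function of $Y$, and Lemma~\ref{lem:design} gives
\begin{equation}\label{eq:budget}
\frac{m\log k}{kd}\le\frac{rd\log k}{k}\le\frac{C\log^2k}{\Delta}.
\end{equation}
We may assume that $m<kd$, since otherwise $\eps_0\ge1$ and there is nothing to prove.

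(i) Let $D=kd-m$ and $v=\sigma^2/(1+\sigma^2)$, so that $\ent(g_{J^c}\mid w_{J^c})=\frac D2\log(2\pi ev)$. Given $g_{J^c}$, the vector $w_{J^c}$ is independent of $(Y,w_J)$. Hence
\[
I(g_{J^c};Y,w_J\mid w_{J^c})\le I(g_{J^c};Y,w_J)\le I(g_{J^c};Y)+I(g;w_J)\le Cm\log k,
\]
where we used $I(g;w_J)=\frac m2\log(1+\sigma^{-2})$.

Let $(\pi,\varsigma)$ attain the minimum in the statement. This pair takes at most $(2k)^k$ values, so
\[
\ent(g_{J^c}\mid Y,w,\pi,\varsigma)\ge\ent(g_{J^c}\mid w_{J^c})-I_0,\qquad I_0:=Cm\log k+k\log(2k).
\]
The vectors $\hat g_i=\sqrt d\,\varsigma_i\hat a_{\pi(i)}$ are functions of the conditioning variables. A Gaussian maximizes entropy for a given second moment, and therefore
\[
\E\|\hat g-g\|^2\ge Dv\,e^{-2I_0/D}\ge v(kd-m-2I_0)\ge vkd(1-\eps_0).
\]
Finally, $\|\hat g_i-g_i\|\le\sqrt d\,\|\varsigma_i\hat a_{\pi(i)}-a_i\|+|\sqrt d-\|g_i\||$, and $\E(\sqrt d-\|g_i\|)^2\le\Var(\|g_i\|^2)/d=2$. Minkowski's inequality gives (i).

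(ii) Write $g=g'+g''$, where $g'$ is supported on $J^c$ and $g''$ on $J$. Let $\Phi(g',Y)=\frac14\sum_i\max_j\ip{\hat a_j,g_i'}^2$. If $\tilde g$ is a copy of $g'$ independent of $Y$, the Donsker--Varadhan inequality states that
\[
\E\Phi(g',Y)\le I(g';Y)+\log\E e^{\Phi(\tilde g,Y)}.
\]
Given $Y$, the $\tilde g_i$ are independent, and each $\ip{\hat a_j,\tilde g_i}$ is a centered Gaussian of variance at most $1$. Bounding a maximum of exponentials by their sum gives $\E e^{\Phi(\tilde g,Y)}\le(\sqrt2k)^k$. Since $\sqrt d\,a_i=g_i'+g_i''+(\sqrt d-\|g_i\|)a_i$ and $\E\|g''\|^2=m$, we obtain
\[
d\sum_i\E\max_j\ip{\hat a_j,a_i}^2\le3\big(Cm\log k+4k\log(\sqrt2k)+m+2k\big).
\]
Divide by $kd$ and use \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Sampling error.} Given $A$ and $z$, the vector $x$ is a centered Gaussian whose covariance has trace $|z|$. Thus $\E\|x\|^8\le105\,\E|z|^4$. For $l=2,4$, the empirical mean of $x^{\otimes l}$ has mean squared Frobenius error at most $\E\|x\|^{2l}/n$. Applying Cauchy--Schwarz to the products of second moments, we get
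\[
\E\|\widehat K-K\|_F\le\frac Cp\sqrt{\frac{\E|z|^4}{n}}\le\frac{C}{\sqrt d}.
\]
Since $\Gamma\ge1$, Markov's inequality shows that Theorem~\ref{thm:conc} applies w.h.p. Work on this event and that of Lemma~\ref{lem:dict}. Let $\eps=\tO(\eta)$ be the error bound in Theorem~\ref{thm:conc}, enlarged so that $\eps\ge\theta+\eta\log k$. The condition on $\Gamma$ gives $\eps=o(1)$. By Lemma~\ref{lem:dict}(i), $|f|\le2$ on the sphere, so $\|T\|\le C$ by polarization.

\emph{The tensor near a column.} Fix $a=a_i$ and a unit vector $v\perp a$. Let $T_l$ be the value of $T$ on $4-l$ copies of $a$ and $l$ copies of $v$. Take $u_\pm$ as in Lemma~\ref{lem:dict}, and put $t=\sin\phi$ and $b^\pm=b(u_\pm)$. We have $|(b_i^\pm)^2-\cos^4\phi|\le2\theta$. Separating the $i$-th coordinate in the quadratic form and using Lemma~\ref{lem:dict}(i) gives
\begin{equation}\label{eq:local}
|f(u_\pm)-\cos^4\phi|\le2\rho_0(1+3\delta)t^2+Ct^4+3\eps.
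\end{equation}
Taking $\phi=0$ gives $|T_0-1|\le3\eps$. The average of $f(u_+)$ and $f(u_-)$ is $T_0\cos^4\phi+6T_2t^2+O(t^4)$. Taking $t^2=\sqrt\eps$ in \eqref{eq:local} therefore gives $3|T_2|\le\rho_0+o(1)$.

By Lemma~\ref{lem:dict}(ii),
\[
|(b^++b^-)^\top W(b^+-b^-)|\le\|b^++b^-\|_1\sqrt\Gamma\,\|b^+-b^-\|\le\eps.
\]
So $f(u_+)-f(u_-)=8T_1\cos^3\phi\sin\phi+8T_3\cos\phi\sin^3\phi$ has absolute value at most $3\eps$ for all $\phi$. The values $\phi=\pi/6$ and $\phi=\pi/3$ give $|T_1|\le C\eps$. All these bounds are uniform in $i$ and $v$.

\emph{Local convergence.} Let $u$ be proportional to $a+y$, with $y\perp a$ and $\|y\|\le1$. Its update is proportional to
\[
T(I,a,a,a)+3T(I,a,a,y)+O(\|y\|^2).
\]
The component along $a$ is at least $1-C\eps-C\|y\|^2$. The orthogonal component has norm at most $C\eps+(\rho_0+o(1))\|y\|+C\|y\|^2$. Choose $c_0$ to be a small multiple of $1-\rho_0$. If $\|y\|\le2c_0$, the update is then proportional to $a+y'$, where $y'\perp a$ and
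\[
\|y'\|\le\tfrac{1+\rho_0}{2}\|y\|+C\eps.
\]
A starting vector within distance $c_0$ of $a$ has $\|y\|\le2c_0$. Its iterates stay in this region and reach distance $O(\eps)$ in $O(\log d)$ steps.

\emph{Unsupervised initialization.} For a unit vector $u$, let $t=\min_i\dist(u,a_i)$ and $b=b(u)$. Then $\|b\|_\infty\le1-t^2$, so
\[
f(u)\le\rho_0\|b\|_1^2+(1-\rho_0)\|b\|_1\|b\|_\infty+\eps\le1-(1-\rho_0)t^2+o(1).
\]
Set $c_1=(1-\rho_0)c_0^2/2$. Every retained net point is then within distance $c_0$ of a column. Conversely, \eqref{eq:local} gives $f(u)\ge1-Ct^2-o(1)$. For a small enough constant $c_2\le c_0$, the net point nearest to each column is therefore retained. Such a net has $e^{O(d)}$ points.

In both settings, each final vector is within $O(\eps)$ of a column, and each column is represented. Distinct columns are at distance $1-o(1)$, so Step 5 keeps exactly one vector for each column.
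\end{proof}

\section{Proof of the Information Bound}\label{app:info}

\begin{claim}\label{cl:mahler}
If $P$ is a nonzero polynomial with integer coefficients and $g$ is a standard Gaussian vector, then $\E\log|P(g)|\ge-\deg P$.
\end{claim}

\begin{proof}
For a standard Gaussian variable $\gamma$ and any $\zeta\in\Cx$,
\[
\E\log|\gamma-\zeta|\ge\E\log|\gamma-\operatorname{Re}\zeta|\ge\frac1{\sqrt{2\pi}}\int_{-1}^1\log|t|\,dt\ge-1.
\]
Suppose that $P$ has degree $l$ in its first variable. Its leading coefficient $P_1$ is a nonzero integer polynomial in the other variables, of degree at most $\deg P-l$. Condition on those variables and factor $P$ over $\Cx$. This gives $\E\log|P|\ge\E\log|P_1|-l$. Induction on the number of variables ends at a nonzero integer, whose absolute value is at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Each entry of $Y$ is a rational function of $g$, of the form $\sum_{i\in S}g_{il}g_{il'}/\|g_i\|^2$. Let $m\le rd^2$ be the generic rank of the Jacobian of $Y$. If $m=0$, then $Y$ is constant and we are done. Otherwise, choose a set $R$ of $m$ entries and a set $J$ of $m$ coordinates such that
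\[
\mathcal D(g):=\det(\partial Y_R/\partial g_J)
\]
is not identically zero. Then $\mathcal D(g)\ne0$ almost surely.

\emph{Counting preimages.} Fix $g_{J^c}$ and a value of $Y_R$. After multiplication by $\prod_i\sum_lg_{il}^2$, the equations for $g_J$ are $m$ polynomial equations of degree at most $2k$. By B\'ezout's theorem, they have at most $(2k)^m$ isolated complex solutions. A solution at which $\mathcal D$ and the denominators are nonzero is isolated. Hence the dominant rational map $g\mapsto(Y_R,g_{J^c})$ has at most $(2k)^m$ points in a generic fiber. Equivalently,
\[
[\Cx(g):\Cx(Y_R,g_{J^c})]\le(2k)^m.
\]

\emph{The entries outside $R$.} In characteristic zero, the transcendence degree of a family of rational functions equals its generic Jacobian rank. So $\Cx(Y)$ is algebraic over $\Cx(Y_R)$, while the coordinates $g_{J^c}$ are algebraically independent over $\Cx(Y_R)$. Adjoining independent variables preserves the degree of a finite extension. Thus
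\[
[\Cx(Y):\Cx(Y_R)]=[\Cx(Y,g_{J^c}):\Cx(Y_R,g_{J^c})]\le(2k)^m.
\]
By the primitive element theorem, $Y$ is a rational function of $Y_R$ and of one root of a monic polynomial over $\Cx(Y_R)$ of degree at most $(2k)^m$. All denominators involved are nonzero almost surely. Given $Y_R$, the vector $Y$ therefore takes at most $(2k)^m$ values, and
\begin{equation}\label{eq:rest}
I(g_{J^c};Y)\le I(g_{J^c};Y_R)+m\log(2k).
\end{equation}

\emph{The size of the Jacobian.} In the Jacobian column for a coordinate $g_{il}$, every entry is an integer polynomial of degree at most $3$ divided by $\|g_i\|^4$. Thus $\mathcal D=P/\prod_{(i,l)\in J}\|g_i\|^4$, where $P$ is a nonzero integer polynomial of degree at most $3m$. Claim~\ref{cl:mahler} and Jensen's inequality give
\[
\E\log|\mathcal D|\ge-3m-2m\log d.
\]

\emph{Entropy.} Given $g_{J^c}$, the density of $Y_R$ is the sum of $\varphi(g_J)/|\mathcal D(g)|$ over preimages, where $\varphi$ is the Gaussian density. The share of each preimage in this sum is its posterior probability. Writing $\mathsf H$ for discrete entropy, we get
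\[
\ent(Y_R\mid g_{J^c})=\ent(g_J)+\E\log|\mathcal D|-\mathsf H(g_J\mid Y_R,g_{J^c})\ge-3m-2m\log d-m\log(2k).
\]
On the other hand, $Y_R\in[-k,k]^m$, so $\ent(Y_R)\le m\log(2k)$. Subtracting gives $I(g_{J^c};Y_R)\le Cm\log k$, and \eqref{eq:rest} completes the proof.
\end{proof}

\section{Proof of the Tensor Concentration Bound}\label{app:conc}

We assume the hypotheses of Theorem~\ref{thm:conc}, and intersect all events with that of Lemma~\ref{lem:dict}. For a unit vector $u$, put
\[
U=uu^\top-I/d,\qquad q=\Bc^*U,\qquad b=b(u),
\]
so that $q_i=\ip{a_i,u}^2-1/d$. Call a symmetric $k\times k$ matrix $\Omega$ \emph{flat} if $\|\Omega\|\le1$ and every column has norm at most $d^{-1/2}$. A flat matrix has $\|\Omega\|_F^2\le k/d\le d$, and its square is also flat.

\begin{claim}[Small and large terms]\label{cl:flat}
Fix a flat matrix $\Omega$. There is a number $c_\Omega$ such that w.h.p., for all unit vectors $u$,
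\[
|q^\top\Omega q-b^\top\Omega b-c_\Omega|\le\tO(1/d)
\qquad\text{and}\qquad
\|\Omega q\|\le\tO(d^{-1/2}).
\]
\end{claim}

\begin{proof}
Let $\xi_i(u)$ be $\min\{\ip{a_i,u}^2,\theta\}$ minus its mean. For fixed $u$, these variables are independent, centered and bounded by $\theta$, and their law does not depend on $u$. We have $q_i=b_i+\xi_i-\E b_i$, where $0\le\E b_i\le2e^{-d\theta/2}\le k^{-10}$. Set $c_\Omega=\Var(\xi_1)\tr\Omega$.

The Hanson--Wright inequality, and Hoeffding's inequality for each row of $\Omega$, give
\[
|\xi^\top\Omega\xi-c_\Omega|\le C\theta^2d\log k,\qquad\|\Omega\xi\|_\infty\le C\theta\sqrt{\log k},
\]
with probability at least $1-k^{-10d}$. Both bounds are $\tO(1/d)$. Take a union bound over a $k^{-5}$-net of size at most $(3k^5)^d$. Each $\xi_i$ is $2$-Lipschitz in $u$, so the bounds extend to the sphere. Since $|b^\top\Omega\xi|\le\|b\|_1\|\Omega\xi\|_\infty$ and $\|b\|_1\le2$, expanding $q^\top\Omega q$ proves the first assertion.

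For the second, apply the first to $\Omega^2$. Here $b^\top\Omega^2b\le\|b\|_1^2/d$ and $c_{\Omega^2}\le\theta^2\|\Omega\|_F^2=\tO(1/d)$.
\end{proof}

\begin{claim}[Cross terms]\label{cl:cross}
W.h.p., both $\sum_{i\ne j}W_{ij}B_i\otimes B_j$ (a sum of Kronecker products) and $\sum_{i\ne j}W_{ij}B_iB_j$ have norm $\tO(\sqrt\Gamma)$. Also $\|\sum_iB_i\|\le\tO(\sqrt{k/d})$.
\end{claim}

\begin{proof}
We have $\E B_i=0$, $\|B_i\|\le1$, and
\begin{equation}\label{eq:Bsq}
B_i^2=(1-2/d)B_i+(1/d-1/d^2)I.
\end{equation}
Thus $\E B_i^2\preceq I/d$, and the last assertion follows from the matrix Bernstein inequality.

By decoupling, it suffices to bound $\sum_iB_i\otimes C_i$ and $\sum_iB_iC_i$, where $C_i=\sum_{j\ne i}W_{ij}B_j'$ and the $B_j'$ are independent copies. Matrix Bernstein gives $\max_i\|C_i\|\le\tO(\sqrt\Gamma)$. Stacking the $C_i$ vertically gives the matrix $\sum_j(W-I)e_j\otimes B_j'$. Its summands have norm at most $\sqrt\Gamma$, and both of its variance parameters are at most $k\Gamma/d$. Hence $\|\sum_iC_i^2\|\le\tO(k\Gamma/d)$ w.h.p.

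Now condition on the $C_i$. For both remaining sums, both variance parameters are at most
\[
\frac1d\Big\|\sum_iC_i^2\Big\|\le\tO(k\Gamma/d^2)\le\tO(\Gamma).
\]
For the second sum, this uses $\sum_i\E[B_iC_i^2B_i]=\E[B_1(\sum_iC_i^2)B_1]$. The summands have norm $\tO(\sqrt\Gamma)$, so one more application of matrix Bernstein proves the claim.
\end{proof}

\begin{claim}[The unfolding]\label{cl:unfold}
W.h.p., for every $\widehat K$ as in Theorem~\ref{thm:conc}, we have $F=\Bc W\Bc^*+\Psi$ with $\|\Psi\|\le\tO(\sqrt\Gamma)$. Moreover, there is a number $\kappa$ such that $|\widehat K^\circ(u)-q^\top Wq+\kappa|\le\tO(\eta)$ for all unit vectors $u$.
\end{claim}

\begin{proof}
Since $\|\widehat K^\circ-K^\circ\|_F\le\eta\log k$, it suffices to treat $\widehat K=K$. Let
\[
P(u)=\sum_{i,j}W_{ij}(u^\top B_iu)(u^\top B_ju),\qquad Z=\sum_{i,j}W_{ij}B_iB_j,
\]
and let $Z_0$ be the traceless part of $Z$. On the sphere, $P(u)=q^\top Wq$. The difference $K-P$ is divisible by $\|u\|^2$, so $K^\circ=P^\circ$. The Laplacian of $P$ is $8u^\top Zu$, and that of $\|u\|^2u^\top Qu$ is $(2d+8)u^\top Qu+2\|u\|^2\tr Q$. Therefore
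\[
K^\circ(u)=P(u)-\|u\|^2u^\top Qu,\qquad Q=\frac{4Z_0}{d+4}+\kappa I,\qquad\kappa=\frac{2\tr Z}{d(d+2)}.
\]
By \eqref{eq:Bsq} and Claim~\ref{cl:cross}, $\|Z_0\|\le\tO(\sqrt{k/d}+\sqrt\Gamma)\le\tO(\sqrt d)$ and $\|Z\|\le\tO(d)$. This proves the second assertion, and it gives $\|Q\|\le\tO(1)$.

By \eqref{eq:unfold}, for $X\in\mathbb S_0$ with $\|X\|_F=1$,
\[
\ip{X,\Psi X}=2\sum_{i,j}W_{ij}\tr(B_iXB_jX)-2\tr(XQX).
\]
The terms with $i\ne j$ total $\tO(\sqrt\Gamma)$ by Claim~\ref{cl:cross}. For the diagonal terms,
\[
\sum_i\tr(B_iXB_iX)=\|\Bc^*X\|^2-\frac2d\|XA\|_F^2+\frac k{d^2}.
\]
This is $\tO(1)$ in absolute value, because $\|G\|\le2$ and $\|A\|^2\le k/d+\|\sum_iB_i\|\le\tO(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Let $\Pi$ be the spectral projector of $W$ for the eigenvalues of absolute value greater than $\lambda$. Put $W_>=W\Pi$ and $W_\le=W-W_>$. Split $F=F_>+F_\le$ at the same level. We have
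\[
\|\Pi e_i\|\le\|We_i\|/\lambda\le d^{-1/2},\qquad\|W_\le e_i\|\le\sqrt\Gamma,\qquad\|W_\le\|\le\lambda.
\]
So $\Pi$ and $W_\le/\lambda$ are deterministic flat matrices. Work on the event that Claim~\ref{cl:flat} holds for both of them and that Claim~\ref{cl:unfold} holds. All bounds below are uniform in the unit vector $u$.

Define $X=\Bc G^{-1}\Pi q$ and $U'=U-X$. Then $\Bc^*U'=(I-\Pi)q$, and hence $FU'=\Bc W_\le q+\Psi U'$. By the two claims and Lemma~\ref{lem:dict}(iii),
\[
\alpha:=\|X\|_F\le\tO(d^{-1/2}),\qquad\beta:=\|FU'\|_F\le\tO(\sqrt\Gamma).
\]
Expanding $U=U'+X$ gives
\begin{align*}
|\ip{U,F_\le U}-\ip{U',FU'}|
&\le|\ip{U',F_>U'}|+2|\ip{X,F_\le U'}|+|\ip{X,F_\le X}|\\
&\le\beta^2/\lambda+2\alpha\beta+\lambda\alpha^2=\tO(\eta).
\end{align*}
We also have the identities
\[
\ip{U,FU}=q^\top Wq+\ip{U,\Psi U},\qquad\ip{U',FU'}=q^\top W_\le q+\ip{U',\Psi U'}.
\]
Their last terms differ by at most $\|\Psi\|\alpha(2+\alpha)=\tO(\eta)$. Subtracting, we conclude that
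\[
|\ip{U,F_>U}-q^\top W_>q|\le\tO(\eta).
\]

On the sphere, $f(u)$ equals $\widehat K^\circ(u)-\ip{U,F_>U}$ plus a constant. By Claim~\ref{cl:unfold}, it equals $q^\top W_\le q$ plus a constant, up to an error $\tO(\eta)$. Claim~\ref{cl:flat} lets us replace $q^\top W_\le q$ by $b^\top W_\le b$ plus a constant, at a cost of $\lambda\cdot\tO(1/d)=\tO(\eta)$. Next, $|(W_>)_{ij}|=|\ip{We_i,\Pi e_j}|\le\eta$, so $|b^\top W_>b|\le4\eta$. Thus, for some number $\kappa'$,
\[
\sup_{\|u\|=1}|f(u)-b^\top Wb-\kappa'|\le\tO(\eta).
\]
Finally, average over $u$. The average of $f$ is zero. The average of $|b^\top Wb|\le2\|b\|_1$ is at most $2k^{-9}$, by the spherical tail bound. Hence $|\kappa'|\le\tO(\eta)$, and the theorem follows.
\end{proof}

\end{document}
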